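\documentclass[a4paper,11pt]{article}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pre}{\operatorname{Pre}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\cost}{\operatorname{cost}}

\title{Asymptotically Tight Memory Bounds for Risk-Averse Control of\\ Parity MDPs and Turn-Based Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If a probabilistic system is bound to violate its $\omega$-regular specification sooner or later, its control policies can still be ranked by the criterion of Ehlers, Moarref, and Topcu: the probability with which a policy is guaranteed to get from each of its goals to the next one. For finite Markov decision processes (MDPs) with a parity condition, they compute optimal finite-state policies by searching over thresholds, and they show that memory is needed.

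In this paper, we determine how much memory is needed, counted as the number of memory values per system state. If $g$ states have an even color, then $O(\min\{g,\ \eps^{-1}\log(2+\eps g)\})$ values suffice to come within $\eps$ of the optimum. For all $\eps$ below an absolute constant, we prove a matching worst-case lower bound, which holds for randomized policies and for MDPs with two colors. Thus, exact optimality can require linear memory, while logarithmic memory suffices for every fixed tolerance. Our upper bound also covers turn-based stochastic games. It comes with an algorithm that finds the exact optimum and the policies by solving $O(dg^2)$ reachability problems in total, where $d$ is the number of even colors.
\end{abstract}

\section{Introduction}

Specifications over infinite traces are a convenient way to say what a system should keep doing. They can however be too strict to tell good controllers from bad ones. Consider a robot that has to carry items between two stations and that runs a small risk of collision in every step. Every policy fails almost surely, although a careful policy delivers many more items than a careless one.

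Ehlers, Moarref, and Topcu~\cite{EMT} proposed a criterion for this situation. A policy marks some points of its execution as \emph{goals}, in such a way that every trace with infinitely many goals satisfies the specification. The policy is \emph{$p$-risk-averse} if from the start and from every goal, it reaches a further goal with probability at least $p$. Their main result is an algorithm that computes a finite-state $p$-risk-averse policy for a parity MDP whenever one exists. The best value $p^*$ is found by running the algorithm for a sequence of thresholds. They leave the extension to stochastic two-player games as future work.

The criterion has a price: unlike policies that maximize the probability of a parity condition, risk-averse policies need memory. The construction in~\cite{EMT} keeps a separate reachability policy for each stage of a fixpoint computation, and the number of stages can be linear in the number of states. As these MDPs tend to be large, it matters whether this growth is avoidable. It also matters what can be saved by giving up a little risk-averseness, in particular because the implementation in~\cite{EMT} accepts a tolerance of one percent anyway.

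In this paper, we answer both questions up to constant factors. Consider a system with $n$ states, $g\geq 1$ of which have an even color, and with $d$ distinct even colors. Let
\[
B(g,\eps)=\min\Big\{g,\ \frac{\log_2(2+\eps g)}{\eps}\Big\}\quad\text{for }\eps>0,\qquad B(g,0)=g .
\]
We first show that in finite MDPs and turn-based stochastic games, $p^*$ can be computed exactly by solving $O(dg^2)$ reachability problems. From their solutions, we obtain for every $\eps\in[0,1]$ a deterministic $(p^*-\eps)$-risk-averse policy with at most $9B(g,\eps)$ memory values per state (Theorem~\ref{thm:upper}). We then construct, for every $\eps\leq 1/2400$, MDPs with two colors and $O(g)$ states in which every $(p^*-\eps)$-risk-averse policy needs $\Omega(B(g,\eps))$ memory values per state on average (Theorem~\ref{thm:lower}). In the worst case, the smallest controlled system therefore has $\Theta(n^2)$ states if the policy has to be optimal, and $\Theta(n\log n)$ states for every fixed small tolerance.

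\section{Related Work}

The closest work is~\cite{EMT}, from which we take the criterion and the idea of planning from goal to goal with reachability problems. Our auxiliary reachability problems are those of its Remark~1. For colors numbered without gaps, counting the loop iterations of its Algorithm~1 gives a bound of $O(dn^2)$ reachability problems for \emph{one} threshold. This work is repeated in every step of a bisection search or of an exact search, and no bound is stated for the length of the latter. Our bound of $O(dg^2)$ covers the whole optimization. On memory, \cite{EMT} shows that finite memory suffices and that positional policies do not. We are not aware of later bounds for this criterion.

Chatterjee and Piterman~\cite{CP} study games with \emph{obligations}, in which probability thresholds have to be met again and again from designated configurations. There, the configurations and thresholds are part of the input. Here, the policy chooses its goals depending on the history, and the threshold is optimized. The memory needs of optimal and near-optimal policies have been analyzed for many other objectives, such as finite-horizon reachability~\cite{CI} and mean-payoff parity~\cite{DM}.

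Two of our tools have their origin outside of control. Repeatedly deleting the worst element of a set in order to maximize a minimum is the smallest-last method of Matula and Beck~\cite{MB}. Dividing an error budget evenly among the levels of a binary hierarchy is the idea behind the q-digest of Shrivastava et al.~\cite{SBAS}, a data structure for approximate quantiles. The expression $\eps^{-1}\log(\eps g)$ is also familiar from that area, as the space complexity of deterministic comparison-based summaries of $g$ items~\cite{GK,CV}. The lower bound of~\cite{CV} uses an adversary that adapts a data stream to the algorithm. We need a different argument, as a policy knows the whole MDP in advance.

\section{Preliminaries}

\paragraph{MDPs and games}
A \emph{turn-based stochastic parity game}, or \emph{game} for short, is a tuple $\mathcal G=(S,S_o,A,P,C,s_0)$. It has finite sets $S$ of states and $A$ of actions, a coloring $C:S\to\NN$, and an initial state $s_0$. Every state $s$ has at least one allowed action, and every allowed action $a$ has a distribution $P(s,a)$ over successor states. The \emph{opponent} selects the action in the states of $S_o\subseteq S$, and the \emph{controller} does so in all other states. A \emph{parity MDP} is a game with $S_o=\emptyset$. Other $\omega$-regular specifications are brought into this form by taking the product with a deterministic parity automaton. We write $E$ for the set of even-colored states and put $n=|S|$, $g=|E|$, and $d=|C(E)|$. We assume that $g\geq1$.

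A \emph{history} is a non-empty finite sequence of states. A \emph{policy} for a player maps every history that ends in one of the player's states to a distribution over the allowed actions. Unless stated otherwise, policies belong to the controller. A history and policies for both players induce a probability measure on the infinite continuations of the history. A history is \emph{possible} under a policy $f$ if it starts in $s_0$ and has positive probability under $f$ and some opponent policy.

\paragraph{Finite-state policies}
A \emph{finite-state} policy $f$ comes with a deterministic finite automaton that reads the history. Its choice depends only on the resulting automaton state and on the last state of the history. Let $m_f(s)$ be the number of automaton states that are reached by possible histories ending in $s$. The \emph{memory} of $f$ is $\max_s m_f(s)$. This is the number of values that the controller has to distinguish in addition to the current state. The \emph{size} of $f$ is $\sum_s m_f(s)$, which is the number of reachable states of the controlled system.

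\paragraph{Reachability games}
In a reachability game, the controller maximizes and the opponent minimizes the probability of visiting a set of target states. Every state of such a game has a value, and both players have deterministic positional policies that are optimal from all states~\cite{LL,Condon}. By \emph{solving} the game, we mean computing the values and such a policy for the controller. For MDPs with rational probabilities, this takes polynomial time by linear programming~\cite{BK}. For $u:S\to[0,1]$, we define
\[
\Pre u(s)=\max_a\sum_{s'}P(s,a)(s')\,u(s')\qquad\text{for }s\notin S_o,
\]
where $a$ ranges over the allowed actions. For $s\in S_o$, the maximum is replaced by a minimum.

\section{Problem Definition}

We use Definition~2 of~\cite{EMT}, to which we add the opponent. We also admit randomized policies, which will turn out not to change the optimum.

\begin{definition}\label{def:ra}
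A policy $f$ is \emph{$p$-risk-averse} if there are a labeling $l$ of the histories by even natural numbers and a set of histories, called \emph{goals}, with the following properties:
\begin{itemize}
\item[(A1)] For some $k\in\NN$, the label decreases at most $k$ times along the prefixes of any infinite sequence of states.
\item[(A2)] If a goal $t$ ends in $s$, then $C(s)$ is even and $C(s)\geq l(t)$.
\item[(A3)] If a history $t$ ends in $s$ and $C(s)$ is odd, then $l(t)>C(s)$.
\item[(A4)] If $t$ is a goal or $t=s_0$, then against every opponent policy, $f$ continues $t$ to a strictly longer goal with probability at least $p$.
\end{itemize}
We write $p^*$ for the supremum of the values $p$ for which a $p$-risk-averse policy exists. A policy is \emph{$\eps$-optimal} if it is $(p^*-\eps)$-risk-averse.
\end{definition}

The following example, which is modeled on Example~2 of~\cite{EMT}, shows what memory is used for and why a tolerance can help.

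\begin{example}\label{ex:hub}
Consider an MDP with states $x_0,\dots,x_N$ of color $0$, and a junction and a sink of color $1$. The initial state is $x_N$, and $x_0$ and the sink are absorbing. Let $\eta_j=(N+j)/(2N)$. From $x_{i+1}$, the junction is reached with probability $1/(2\eta_i)$. At the junction, action $j$ leads to $x_j$ with probability $\eta_j$. All remaining probability goes to the sink.

Larger actions are safer, but a policy must eventually stop passing through the junction between its goals. Playing $i$ after $x_{i+1}$ is $\frac12$-risk-averse and uses $N$ memory values at the junction. If we round $i$ down to a multiple of $\lceil\eps N\rceil$, then we lose at most $\eps$ and use at most $1+1/\eps$ values.
\end{example}

In general, a trace can pass through many junctions between two goals, and each of them may call for a different rounding. The losses then add up. The problem that we consider is how well they can be contained.

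\begin{definition}[Small risk-averse policy synthesis]
Given a game and a tolerance $\eps\in[0,1]$, compute $p^*$ and an $\eps$-optimal policy whose memory obeys the best possible worst-case bound in terms of $g$ and $\eps$, up to a constant factor.
\end{definition}

\section{Computing Small Risk-Averse Policies}

In this section, we prove the following result.

\begin{theorem}\label{thm:upper}
The value $p^*$ of a game can be computed by solving at most $d\,g(g+1)/2+g$ reachability games with at most $2n$ states each, which are MDPs if the given game is one. For every $\eps\in[0,1]$, their solutions yield a deterministic $\eps$-optimal policy with memory at most $9B(g,\eps)$. For rational inputs, all work apart from solving the reachability games takes polynomial time.
\end{theorem}

We first arrange the even-colored states in a sequence of layers that does not depend on any threshold. This gives an upper bound $\hat p$ on $p^*$. We then turn the layers into $(\hat p-\eps)$-risk-averse policies. The case $\eps=0$ shows that $\hat p=p^*$.

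\subsection{Optimal risk-averseness computation}

Let $Z,X\subseteq E$ and let $c$ be even. We denote by $\Phi(Z,c,X)$ the set of traces that visit $Z$, or that visit $X$ without an earlier visit to an odd color greater than $c$. The first state of a trace counts as visited. Intuitively, $Z$ consists of goals that have already been secured, and $X$ consists of goals that may be used repeatedly under the label $c$.

This is a reachability objective over $S\times\{0,1\}$. The bit starts at $0$ and is set to $1$ when a state with an odd color greater than $c$ is left. The targets are $(Z\times\{0,1\})\cup(X\times\{0\})$. Let $u_{Z,c,X}(s)$ be the value of $(s,0)$, and let $u_Z(s)$ be the value for just reaching $Z$. Enlarging $X$ cannot decrease $u_{Z,c,X}$. Moreover, after any history ending in $s$, the opponent can ensure that the trace starting with the \emph{next} state lies in $\Phi(Z,c,X)$ with probability at most $\Pre u_{Z,c,X}(s)$.

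\begin{definition}
A \emph{layer over $Z$} is a pair $(c,X)$ with $c\in C(E)$ and $\emptyset\neq X\subseteq\{x\in E\setminus Z\mid C(x)\geq c\}$. Its \emph{quality} is $\min_{x\in X}\Pre u_{Z,c,X}(x)$.
\end{definition}

Algorithm~\ref{alg:layers} partitions $E$ into layers $(c_1,X_1),\dots,(c_r,X_r)$ of qualities $b_1,\dots,b_r$, where $1\leq r\leq g$. The $i$-th layer is a layer over $Z_{i-1}=X_1\cup\dots\cup X_{i-1}$.

\begin{algorithm}
\begin{algorithmic}[1]
\Function{ComputeLayers}{$\mathcal G$}
\State $r\gets0$; $Z_0\gets\emptyset$
\While{$Z_r\neq E$}
  \State $r\gets r+1$; $b_r\gets-1$
  \For{$c\in C(E)$}
    \State $X\gets\{x\in E\setminus Z_{r-1}\mid C(x)\geq c\}$
    \While{$X\neq\emptyset$}
      \State $u\gets u_{Z_{r-1},c,X}$ \label{line:solve1}
      \State choose $x\in X$ with the least value $\Pre u(x)$
      \If{$\Pre u(x)>b_r$} $(b_r,c_r,X_r)\gets(\Pre u(x),c,X)$ \EndIf
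      \State $X\gets X\setminus\{x\}$
    \EndWhile
  \EndFor
  \State $Z_r\gets Z_{r-1}\cup X_r$; compute $u_{Z_r}$ \label{line:solve2}
\EndWhile
\State \Return $\hat p=\max_{1\leq i\leq r}\min\{b_1,\dots,b_i,\Pre u_{Z_i}(s_0)\}$ \label{line:return}
\EndFunction
\end{algorithmic}
\caption{Computing the layers and the optimal risk-averseness.}
\label{alg:layers}
\end{algorithm}

\begin{lemma}\label{lem:peel}
No layer over $Z_{i-1}$ has a quality greater than $b_i$.
\end{lemma}
\begin{proof}
Let $(c,Y)$ be a layer over $Z=Z_{i-1}$. In the inner loop for $c$, consider the first iteration in which the chosen state $x$ belongs to $Y$. At this point $Y\subseteq X$, and hence $b_i\geq\Pre u_{Z,c,X}(x)\geq\Pre u_{Z,c,Y}(x)$. The last value is at least the quality of $(c,Y)$.
\end{proof}

\begin{lemma}\label{lem:complete}
If a $p$-risk-averse policy exists, then $p\leq\hat p$.
\end{lemma}
\begin{proof}
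We may assume that $p>0$. Fix the policy, its labeling, and its goals. Let $i\in\{0,\dots,r\}$ be maximal such that $b_1,\dots,b_i\geq p$. We show that every goal ends in $Z_i$. Then (A4) gives $\Pre u_{Z_i}(s_0)\geq p$, which implies $i\geq1$ and $\hat p\geq p$.

Suppose that the set $H$ of goals ending outside of $Z_i$ is not empty. By (A2), we have $Z_i\neq E$, so $i<r$. We claim that there is some $t\in H$ such that for every extension $t'\in H$ of $t$, the label is constant on the stretch from $t$ to $t'$. Otherwise, there would be an infinite chain of successive extensions in $H$ with a change of the label in every stretch. By (A1), the label eventually stops decreasing along this chain, and from then on it increases in every stretch. But by (A2), the labels of goals are bounded.

Let $X$ be the set of last states of $t$ and of its extensions in $H$, and let $c$ be the least color in $X$. By (A2), $(c,X)$ is a layer over $Z_i$ and $c\geq l(t)$. Take any $x\in X$, and a goal $t'\in H$ that ends in $x$ and equals or extends $t$. Every later goal either ends in $Z_i$ or belongs to $H$. In the second case it ends in $X$, and the label is $l(t)$ all the way, so by (A3) all odd colors on the way are below $c$. Hence, every continuation of $t'$ that reaches a further goal lies in $\Phi(Z_i,c,X)$, and (A4) yields $\Pre u_{Z_i,c,X}(x)\geq p$. Thus $(c,X)$ has quality at least $p$. By Lemma~\ref{lem:peel}, we get $b_{i+1}\geq p$, which contradicts the choice of $i$.
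\end{proof}

\subsection{$\eps$-optimal policy computation}

The layers give rise to objectives $\Phi_0,\dots,\Phi_{2r}$, whose indices we call \emph{modes}. Let $\Phi_{2i}$ be the set of traces that visit $Z_i$, and let $\Phi_{2i-1}=\Phi(Z_{i-1},c_i,X_i)$. These sets are nested, so their value functions satisfy
\begin{equation}\label{eq:chain}
0=v_0(s)\leq v_1(s)\leq\dots\leq v_{2r}(s)\leq1\qquad\text{for all }s\in S.
\end{equation}
Let $T_j=Z_{\lceil j/2\rceil}$. Every trace in $\Phi_j$ visits $T_j$. For a controller state $s\notin T_j$, let $\sigma_j(s)$ be the action of a fixed optimal positional policy for $\Phi_j$, taken at $(s,0)$ if $j$ is odd. For a controller state $s\in T_j$, let $\sigma_j(s)$ be an action that attains $\Pre v_j(s)$.

Moving to a lower mode can save memory, but it may cost probability. To control the total cost, we attach a fixed penalty to every mode and allow a move only if the decrease of the penalty pays for it. Let $h=\lceil\log_2(2+\eps g)\rceil$, and define
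\[
\dep(j)=h-\max\{k\in\{0,\dots,h\}\mid 2^k\text{ divides }j\},\qquad
\pen(j)=\frac{\eps}{h}\dep(j),\qquad
w_j(s)=v_j(s)-\pen(j).
\]
We call $\dep(j)$ the \emph{depth} of $j$. All penalties lie in $[0,\eps]$, and odd modes have the penalty $\eps$.

\begin{definition}
A mode $j$ is a \emph{record} at a state $s$ if $w_j(s)>w_k(s)$ for all modes $k<j$.
\end{definition}

Mode $0$ is always a record, and the largest record $j'\leq j$ satisfies $w_{j'}(s)\geq w_j(s)$.

\begin{lemma}\label{lem:records}
Let $s$ be a state.
\begin{itemize}
\item[(a)] If $C(s)$ is odd and greater than $c_i$, then $2i-1$ is not a record at $s$.
\item[(b)] If $\eps>0$, then there are at most $1+2(h+1)/\eps$ records at $s$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) A trace that starts in $s$ lies in $\Phi_{2i-1}$ if and only if it visits $Z_{i-1}$. So $v_{2i-1}(s)=v_{2i-2}(s)$, while $\pen(2i-1)\geq\pen(2i-2)$.

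(b) We go through the records in increasing order and count the steps between consecutive records $j<j'$.

If the depth rises by $\Delta\geq1$ in a step, then $v_{j'}(s)-v_j(s)>\eps\Delta/h$. By~\eqref{eq:chain}, the rises sum to at most $h/\eps$. The first record has depth $0$ and depths are non-negative, so the falls also sum to at most $h/\eps$. Thus, at most $2h/\eps$ steps change the depth.

Now let $\dep(j)=\dep(j')$. Every mode $k$ strictly between $j$ and $j'$ has $w_k(s)\leq w_j(s)$ and $v_k(s)\geq v_j(s)$, and hence $\dep(k)\geq\dep(j)$. If $\dep(j)$ were positive, then $j$ and $j'$ would be odd multiples of the same power $2^a$ with $a<h$, and $j+2^a$ would lie between them and have a smaller depth. So $j'$ is a positive multiple of $2^h$. There are at most $2r/2^h\leq2/\eps$ such modes.
\end{proof}

We can now define the policy $f_\eps$. Let $i^*$ attain the maximum in line~\ref{line:return} of Algorithm~\ref{alg:layers}. At the first state $s$ of a history, $f_\eps$ takes the mode $2i^*$, declares no goal, and plays an action that attains $\Pre v_{2i^*}(s)$. When it is in mode $j$ and reads a further state $s$, it applies one of two rules:
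\begin{enumerate}
\item If $s\in T_j$, it declares a goal and moves to the mode $2i-1$ for which $s\in X_i$.
\item Otherwise, it moves to the largest record at $s$ that is at most $j$.
\end{enumerate}
It then plays $\sigma_{j'}(s)$, where $j'$ is the new mode. At opponent states, the mode is handled in the same way, but the opponent selects the action. In Rule~1 we have $i\leq\lceil j/2\rceil$, so the mode never increases.

\begin{lemma}\label{lem:switch}
Suppose that $f_\eps$ is in mode $j$ and that the next state is $s$. Against every opponent policy, a goal is declared at this state or later with probability at least $w_j(s)$.
\end{lemma}
\begin{proof}
We use induction over $j$. For $j=0$, we have $w_0(s)=0$. Let $j>0$, and let $\pi_0\pi_1\dots$ be the trace from $\pi_0=s$. Let $\tau\leq\infty$ be the first position at which $\pi_\tau\in T_j$ or $j$ is not a record at $\pi_\tau$.

At all positions before $\tau$, the mode stays $j$ and the state is outside of $T_j$. If $j=2i-1$, then by Lemma~\ref{lem:records}(a), none of these states has an odd color greater than $c_i$. This has three consequences. Before $\tau$, the policy $f_\eps$ agrees with the optimal policy for $\Phi_j$. A trace with $\tau=\infty$ is not in $\Phi_j$. A trace with $\tau<\infty$ is in $\Phi_j$ if and only if its suffix from $\pi_\tau$ is. Now let the optimal policy for $\Phi_j$ play against an opponent who follows the given opponent policy before $\tau$ and plays optimally from then on. This shows that
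\begin{equation}\label{eq:stop}
v_j(s)\leq\EE\big[\mathbf 1_{\tau<\infty}\,v_j(\pi_\tau)\big],
\end{equation}
where the expectation may be taken under $f_\eps$ and the given opponent policy.

Given the trace up to $\pi_\tau$, a goal is declared at $\tau$ or later with probability at least $w_j(\pi_\tau)$. This is clear if $\pi_\tau\in T_j$. Otherwise, Rule~2 moves to a record $j'<j$ with $w_{j'}(\pi_\tau)\geq w_j(\pi_\tau)$. As $\pi_\tau\notin T_{j'}$, the policy behaves exactly as if it had read $\pi_\tau$ in mode $j'$, and the inductive hypothesis applies. By~\eqref{eq:stop}, the overall probability of a goal is at least
\[
\EE\big[\mathbf 1_{\tau<\infty}\,(v_j(\pi_\tau)-\pen(j))\big]\geq v_j(s)-\pen(j).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first check that $f_\eps$ is $(\hat p-\eps)$-risk-averse. Label a history by $c_i$ if the mode after reading it is $2i-1$, and by a fixed even number above all colors if the mode is even. The mode changes at most $2r$ times, which gives (A1). Rule~1 gives (A2). An odd-colored state is either the first state or is handled by Rule~2, so (A3) follows from Lemma~\ref{lem:records}(a).

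For (A4), consider a goal that ends in $x\in X_i$. The mode is then $2i-1$, so $i\leq i^*$. By the choice of $\sigma_{2i-1}(x)$, or by the definition of $\Pre$ if $x\in S_o$, the expected value of $v_{2i-1}$ at the next state is at least $\Pre v_{2i-1}(x)\geq b_i\geq\hat p$. By Lemma~\ref{lem:switch}, a further goal is reached with probability at least $\hat p-\eps$. In the same way, the probability from $s_0$ is at least $\Pre v_{2i^*}(s_0)-\eps\geq\hat p-\eps$.

Taking $\eps=0$ and using Lemma~\ref{lem:complete}, we obtain $\hat p=p^*$. Hence $f_\eps$ is $\eps$-optimal.

The automaton of $f_\eps$ stores the last state, the mode, and whether only one state has been read. At a state $s$, it can hold a record at $s$, the single mode that Rule~1 assigns to $s$, or the value for the first step. The memory is therefore at most $2g+2\leq9g$. For $\eps>0$, Lemma~\ref{lem:records}(b) also bounds it by
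\[
3+\frac{2(h+1)}{\eps}\leq\frac{9\log_2(2+\eps g)}{\eps}.
\]

Finally, line~\ref{line:solve1} is executed at most $d\,|E\setminus Z_{i-1}|\leq d(g-i+1)$ times for the $i$-th layer, and line~\ref{line:solve2} is executed at most $g$ times. The games for $\Phi_1,\dots,\Phi_{2r}$ are among those solved. All of them use only the transition probabilities of $\mathcal G$. Their values are reachability probabilities in Markov chains with at most $2n$ states and thus have polynomial bit length, so the remaining steps take polynomial time.
\end{proof}

\begin{remark}
For parity MDPs with rational probabilities, the whole computation takes polynomial time. For games, computing $p^*$ is polynomial-time Turing equivalent to computing the values of reachability games. One direction is Algorithm~\ref{alg:layers}. For the other one, make the targets absorbing, and give them the color $2$ and all other states the color $1$. Then $p^*$ is the reachability value of $s_0$. Progress on these games, such as the quasi-polynomial algorithm announced in~\cite{OAI} for the more general mean-payoff objective, thus carries over to computing $p^*$.
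\end{remark}

\section{A Matching Lower Bound}

Example~\ref{ex:hub} may suggest that $O(1/\eps)$ memory values always suffice. In this section, we show that the logarithmic factor in Theorem~\ref{thm:upper} is necessary, even without an opponent.

\begin{theorem}\label{thm:lower}
There is a constant $\kappa>0$ with the following property. For all $g\geq1$ and $0\leq\eps\leq1/2400$, there is a parity MDP with colors in $\{0,1\}$, with $g$ even-colored states, and with at most $7g$ states and $g$ actions, in which every $\eps$-optimal finite-state policy, randomized or not, has size at least $\kappa\,g\,B(g,\eps)$. In particular, its memory is at least $\kappa B(g,\eps)/7$.
\end{theorem}

As in Example~\ref{ex:hub}, the policy has to remember an index $i$. This time, it is led through a random sequence of junctions whose distances from $i$ grow geometrically. At many of them, it has to name its distance from $i$ with a relative error of $O(\eps)$. As a typical junction is visited from logarithmically many distance scales, it needs $\Omega(1/\eps)$ memory values for each of these scales. We do not optimize the constants.

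\subsection{The MDP}

Until the proof of Theorem~\ref{thm:lower}, we assume that $0<\eps\leq1/2400$ and $\eps g\geq e^{20}$. Let
\[
N=g-1,\qquad\rho=\lceil1/\eps\rceil,\qquad L=\ln\frac{6N}{\rho},\qquad\alpha=\frac1L,\qquad F(D)=\frac14\Big(\frac{D}{6N}\Big)^{\alpha}.
\]
Since $6N/\rho\geq3\eps N\geq2+\eps g$, we have $L\geq\ln(2+\eps g)\geq20$ and $\rho\leq N$. The function $F$ is increasing, with $F(\rho)=1/(4e)$ and $F(6N)=1/4$. For an integer $a\geq1$, let $U_a$ be uniformly distributed on $\{a+1,\dots,2a\}$, and define $\lambda_a$ by
\begin{equation}\label{eq:lambda}
(1-\lambda_a)\,\EE\big[(1+U_a/a)^\alpha\big]=1 .
\end{equation}
From $2\leq1+U_a/a\leq3$, we get
\begin{equation}\label{eq:lambdabounds}
\alpha/2\leq1-2^{-\alpha}\leq\lambda_a\leq1-3^{-\alpha}\leq\alpha\ln3 .
\end{equation}

The MDP has states $x_0,\dots,x_N$ of color $0$, and junctions $y_1,\dots,y_{6N}$ and a sink of color $1$. The initial state is $x_N$. A junction $y_z$ is \emph{inner} if $z\leq2N$ and \emph{outer} otherwise. The actions allowed at $y_z$ are the integers $j$ with $0\leq j\leq\min\{N,z-1\}$, and we call $a=z-j$ the \emph{length} of the action. The transitions are as follows:
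\begin{itemize}
\item The sink and $x_0$ are absorbing.
\item State $x_{i+1}$ leads to the inner junction $y_{i+\rho}$ and to the sink with probability $1/2$ each.
\item At an inner junction $y_z$, action $j$ leads to $x_j$ with probability $\lambda_a$, and to $y_{z+U_a}$ otherwise.
\item At an outer junction $y_z$, action $j$ leads to the sink with probability $F(a)$, and to $x_j$ otherwise.
\end{itemize}

\begin{lemma}\label{lem:value}
This MDP has $p^*\geq(1-F(\rho))/2$.
\end{lemma}
\begin{proof}
After leaving $x_{i+1}$, play $i$ at every junction. From $y_z$, the sink is then reached before $x_i$ with probability $F(z-i)$. This holds by definition for outer junctions. It follows for inner ones by downward induction over $z$, as $(1-\lambda_a)\EE[F(a+U_a)]=F(a)$ by~\eqref{eq:lambda}. So $x_i$ is reached from $x_{i+1}$ with probability $(1-F(\rho))/2$. Let the goals be the possible histories that end in a state of color $0$. Label them by $0$ and all other histories by $2$. The label decreases at most $N$ times, and (A2)--(A4) hold.
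\end{proof}

\subsection{Analysis of $\eps$-optimal policies}

Fix an $\eps$-optimal finite-state policy $f$ with its labeling and goals. It need not visit the states $x_i$ in decreasing order, and it may pass through them without declaring a goal. Still, it has to cross every index at some point.

\begin{lemma}\label{lem:cross}
For every $i\in\{0,\dots,N-1\}$, there is a possible history $t_i$ that ends in $\{x_{i+1},\dots,x_N\}$ and from which $f$ reaches $\{x_0,\dots,x_i\}$ with probability at least $p^*-\eps$.
\end{lemma}
\begin{proof}
Call a possible history \emph{high} if it ends in $\{x_{i+1},\dots,x_N\}$ and is either a goal or the initial history. The initial history is high. Every goal has the label $0$ by (A2). The state after a high history has color $1$, so the label there is at least $2$ by (A3). Hence, (A1) rules out an infinite chain of high histories, and some high history $t_i$ has no proper high extension. All goals that are reached from $t_i$ with positive probability end in $\{x_0,\dots,x_i\}$. The claim now follows from (A4).
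\end{proof}

For the next three lemmas, we fix $i$, start the process from $t_i$, and condition on the first step not leading to the sink. The trace then passes through a sequence of inner junctions with increasing indices. We call these visits \emph{rounds} $1,\dots,R$. They end at the first state $s_{\mathrm{exit}}$ that is not an inner junction, so $R\leq2N$.

If round $k$ takes place at $y_z$, its \emph{distance} is $D_k=z-i\geq\rho$, and $a_k$ denotes the length of the action played. The round is \emph{valid} if $a_k\geq D_k$, which means that the action is at most $i$. We define
\[
\cost(D,a)=\begin{cases}\ln(a/D)&\text{if }a\geq D,\\1&\text{if }a<D,\end{cases}
\qquad\qquad K=\ln\frac{D_1}{\rho}+\sum_{k=1}^R\cost(D_k,a_k).
\]
All terms of $K$ are non-negative.

\begin{lemma}\label{lem:cost}
We have $\EE[K]\leq48\eps L$.
\end{lemma}
\begin{proof}
Define a potential by $\varphi(y_z)=F(z-i)$ for $z\geq i+\rho$, by $\varphi(x_j)=0$ for $j\leq i$, and by $\varphi(x_j)=1/2$ for $j>i$. From $s_{\mathrm{exit}}$, the set $\{x_0,\dots,x_i\}$ is missed with probability at least $\varphi(s_{\mathrm{exit}})$. For the states $x_j$, this is immediate. At an outer junction $y_z$, an action $j\leq i$ leads to the sink with probability $F(z-j)\geq F(z-i)$, and an action $j>i$ does so within two steps with probability at least $1/2$. Taking the first step from $t_i$ into account, Lemmas~\ref{lem:value} and~\ref{lem:cross} give $(1-\EE[\varphi(s_{\mathrm{exit}})])/2\geq(1-F(\rho))/2-\eps$, that is,
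\begin{equation}\label{eq:budget}
\EE[\varphi(s_{\mathrm{exit}})]\leq F(\rho)+2\eps .
\end{equation}

We claim that a round with distance $D$ and action length $a$ raises the potential by at least $\frac{\alpha}{24}\cost(D,a)$ in expectation. If $a<D$, the expected increase is at least $\lambda_a(1/2-F(D))\geq\alpha/8$, by~\eqref{eq:lambdabounds} and since $F$ is increasing. If $a\geq D$, put $\theta=a/D$. For all $u\geq1$,
\[
\frac{1+\theta u}{1+u}\geq\frac{1+\theta}{2}\geq\sqrt\theta .
\]
With $u=U_a/a$ and~\eqref{eq:lambda}, the expected potential after the round is therefore
\[
(1-\lambda_a)\,\EE[F(D+U_a)]=F(D)\,(1-\lambda_a)\,\EE\big[(1+\theta U_a/a)^\alpha\big]\geq F(D)\,\theta^{\alpha/2}\geq F(D)+\frac{\alpha\ln\theta}{8e}.
\]
As $8e\leq24$, this proves the claim. Similarly, $F(D_1)=F(\rho)(D_1/\rho)^\alpha\geq F(\rho)+\frac{\alpha}{24}\ln(D_1/\rho)$. Summing over the boundedly many rounds yields $\EE[\varphi(s_{\mathrm{exit}})]\geq F(\rho)+\frac{\alpha}{24}\EE[K]$, and the lemma follows from~\eqref{eq:budget}.
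\end{proof}

Let $\gamma=2400\eps\leq1$. Round $k$ is \emph{accurate} if $D_k\leq a_k\leq(1+\gamma)D_k$. It is \emph{good} if it is accurate, $k\geq2$, and round $k-1$ is valid.

\begin{lemma}\label{lem:good}
The expected number of good rounds is at least $L/10$.
\end{lemma}
\begin{proof}
If round $k$ leads to a junction, then the distance of that junction is at most $D_k+2a_k\leq3D_ke^{\cost(D_k,a_k)}$. Outer junctions have a distance greater than $N$. So if $s_{\mathrm{exit}}$ is an outer junction, then $K+R\ln3\geq\ln(N/\rho)=L-\ln6$. By~\eqref{eq:lambdabounds}, this event has probability at least $1-\alpha\ln3\cdot\EE[R]$. Hence
\[
\EE[K]+\ln3\cdot\EE[R]\geq(L-\ln6)\big(1-\alpha\ln3\cdot\EE[R]\big)\geq L-\ln6-\ln3\cdot\EE[R].
\]
Since $\EE[K]\leq L/50$ and $\ln6\leq L/10$, it follows that $\EE[R]\geq L/4$.

A round that is not accurate costs at least $\ln(1+\gamma)\geq\gamma/2$. By Lemma~\ref{lem:cost}, the expected number of such rounds is at most $96\eps L/\gamma=L/25$. Every round that is not good is the first round, is not accurate, or directly follows a round that is not accurate. So the expected number of good rounds is at least $L/4-1-2L/25\geq L/10$, as $L\geq20$.
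\end{proof}

A policy could try to save memory by steering the trace to a few junctions that reveal $i$. The next lemma shows that valid rounds do not permit this.

\begin{lemma}\label{lem:spread}
For every $D\geq\rho$, the probability that some valid round leads directly to $y_{i+D}$ is at most $6/D$.
\end{lemma}
\begin{proof}
Call a valid round $k$ an \emph{attempt} if $D_k+a_k<D\leq D_k+2a_k$. No other valid round can lead to $y_{i+D}$. As $D_k\leq a_k$, an attempt has $a_k\geq D/3$. Given the past and the action, it therefore leads to $y_{i+D}$ with probability at most $1/a_k\leq3/D$. If the rounds go on after an attempt, the distance has grown by more than $D/3$. A third attempt would thus have $D_k+a_k>D$, which is impossible. So there are at most two attempts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
First let $\eps g\geq e^{20}$. The MDP above has $g$ even-colored states, $7N+2\leq7g$ states, and $g$ actions. Let $M_z$ be the set of distributions over action lengths that $f$ uses on the possible histories ending in $y_z$. This set does not depend on $i$, and $|M_z|\leq m_f(y_z)$.

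In the process for $i$, at most one round takes place at $y_z$. By Lemma~\ref{lem:spread}, the probability of a good round at $y_z$ is at most
\[
\frac6D\sum_{\mu\in M_z}\mu\big(\{a\mid D\leq a\leq(1+\gamma)D\}\big),\qquad\text{where }D=z-i,
\]
and it is $0$ if $D<\rho$. We sum over all inner junctions and all $N$ values of $i$. With Lemma~\ref{lem:good}, we obtain
\[
\frac{NL}{10}\ \leq\ \sum_{z=1}^{2N}\ \sum_{\mu\in M_z}\ \sum_a\mu(a)\sum_{\substack{D\geq\rho\\ D\leq a\leq(1+\gamma)D}}\frac6D .
\]
If the innermost sum is not empty and $D_0$ is its least index, then all of its indices lie in $[D_0,(1+\gamma)D_0]$. The sum is then at most $6(\gamma D_0+1)/D_0\leq6(\gamma+1/\rho)\leq12\gamma$. Consequently,
\begin{equation}\label{eq:final}
\sum_{z=1}^{2N}m_f(y_z)\ \geq\ \frac{NL}{120\gamma}\ \geq\ \frac{(g-1)\ln(2+\eps g)}{288000\,\eps},
\end{equation}
which is $\Omega(g\,B(g,\eps))$.

Now let $\eps g<e^{20}$, which includes the case $\eps=0$, and put $\eps'=e^{20}/g>\eps$. As $B(g,\eps)\leq g$, it suffices to show a size of $\Omega(g^2)$. If $\eps'\leq1/2400$, we use the MDP for $\eps'$. Every $\eps$-optimal policy is $\eps'$-optimal, and~\eqref{eq:final} for $\eps'$ gives the bound. Otherwise, $g$ is below an absolute constant. Every policy has size at least $1$, so an MDP with $g$ absorbing states of color $0$ will do if $\kappa$ is small enough.
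\end{proof}

\begin{remark}
The probabilities in the construction may be irrational, but this is not essential. From every history and under every policy, an absorbing state is reached after at most $4N+4$ steps in expectation. A sufficiently fine rational approximation with the same supports therefore changes the probability of every event, and hence $p^*$, by at most $\eps/4$. An $\eps/2$-optimal policy for the approximation is then $\eps$-optimal for the original MDP and has the same size there.
\end{remark}

\begin{corollary}
Let $n\geq7$ and $0\leq\eps\leq1/2400$. Over all parity MDPs with at most $n$ states, the worst-case size of a smallest $\eps$-optimal policy is $\Theta(n\,B(n,\eps))$, with absolute constants. The same holds for games, and it holds both for deterministic and for randomized policies.
\end{corollary}
\begin{proof}
The function $B$ is non-decreasing and concave in its first argument, and $B(0,\eps)=0$. The upper bound follows from Theorem~\ref{thm:upper} and $g\leq n$. The lower bound follows from Theorem~\ref{thm:lower} for $g=\lfloor n/7\rfloor\geq n/14$, as then $B(g,\eps)\geq B(n,\eps)/14$.
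\end{proof}

\section{Conclusion}

In this paper, we determined the worst-case memory of $\eps$-optimal risk-averse policies up to a constant factor, for all $\eps\leq1/2400$. It is linear in the number of even-colored states if no loss is accepted, and logarithmic for every fixed positive tolerance in this range. Additional colors and a turn-based opponent do not increase this order of growth, and randomized action choices do not decrease it. A single sequence of layers yields the exact optimum and the policies for all tolerances.

We have not evaluated the construction experimentally, and the constants in the lower bound are far from those in the upper bound. It also remains open whether substantially fewer than $dg^2$ reachability problems suffice, and how much memory is needed when the risk-averseness criterion is combined with a cost objective.

\begin{thebibliography}{99}

\bibitem{EMT} R.~Ehlers, S.~Moarref, and U.~Topcu, ``Risk-averse control of Markov decision processes with $\omega$-regular objectives,'' in \emph{IEEE Conference on Decision and Control (CDC)}, 2016. Numbering as in the preprint arXiv:1603.06716.

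\bibitem{CP} K.~Chatterjee and N.~Piterman, ``Obligation Blackwell games and p-automata,'' arXiv:1206.5174, 2012.

\bibitem{CI} K.~Chatterjee and R.~Ibsen-Jensen, ``Strategy complexity of finite-horizon Markov decision processes and simple stochastic games,'' arXiv:1209.3617, 2012.

\bibitem{DM} M.~Dantam and R.~Mayr, ``Mean-payoff-parity and lifting strategies from MDPs to 2-player stochastic games,'' in \emph{CONCUR}, 2026. arXiv:2606.19324.

\bibitem{MB} D.~W. Matula and L.~L. Beck, ``Smallest-last ordering and clustering and graph coloring algorithms,'' \emph{Journal of the ACM}, vol.~30, no.~3, pp.~417--427, 1983.

\bibitem{SBAS} N.~Shrivastava, C.~Buragohain, D.~Agrawal, and S.~Suri, ``Medians and beyond: New aggregation techniques for sensor networks,'' in \emph{SenSys}, 2004. arXiv:cs/0408039.

\bibitem{GK} M.~Greenwald and S.~Khanna, ``Space-efficient online computation of quantile summaries,'' in \emph{SIGMOD}, 2001.

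\bibitem{CV} G.~Cormode and P.~Vesel\'y, ``A tight lower bound for comparison-based quantile summaries,'' in \emph{PODS}, 2020. arXiv:1905.03838.

\bibitem{LL} T.~M. Liggett and S.~A. Lippman, ``Stochastic games with perfect information and time average payoff,'' \emph{SIAM Review}, vol.~11, no.~4, pp.~604--607, 1969.

\bibitem{Condon} A.~Condon, ``The complexity of stochastic games,'' \emph{Information and Computation}, vol.~96, no.~2, pp.~203--224, 1992.

\bibitem{BK} C.~Baier and J.-P. Katoen, \emph{Principles of Model Checking}. MIT Press, 2008, Section~10.6.

\bibitem{OAI} OpenAI, ``Turn-based stochastic mean-payoff games in deterministic quasipolynomial time,'' preprint, \texttt{github.com/openai/math}, October 2026.

\end{thebibliography}

\end{document}
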